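\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{An Elementary Proof of Uniform Inference\\ for the Ratio of Conditional Expectation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many treatment effects are ratios of conditional expectation functions. Shinoda and Hoshino (2022) estimate such a ratio by a series method with cross-fitted signals, and their theory culminates in the validity of Gaussian bootstrap uniform confidence bands. We give a short, self-contained proof of this result. It rests on moment bounds in the Frobenius norm, one Lindeberg replacement and a lemma on convex sets. It uses no matrix concentration, chaining, strong approximation theorem or Gaussian comparison inequality. The theorem is false as printed, so we make five corrections to its hypotheses and show by counterexamples that none can be omitted. Every other hypothesis is kept, weakened or removed. In particular, a bounded basis may have nearly $N^{1/4}$ terms instead of $N^{1/5}$, and no condition on the largest first-stage error is needed.
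\end{abstract}

\section{Introduction}
A relative risk is a ratio of two conditional means. So are the local average treatment effect and several effects identified by combining datasets. To learn how such an effect varies with covariates, one needs a confidence band for the whole ratio of conditional expectation functions (CEFR), and the band must remain valid when nuisance functions are estimated by machine learning. \citet{sh}, henceforth SH, propose the orthogonal series ratio (OSR) estimator for this purpose. Their theory leads up to their Theorem 4.5, which asserts that a Gaussian bootstrap band around OSR has asymptotically exact coverage and bounds its width.

This article proves that theorem directly. We first show that the $t$-statistic and its bootstrap version are both linear functions of a standard Gaussian vector, up to a negligible remainder and one error term for each cross-fitting fold. Each of these terms is small in the Frobenius norm and independent of its own fold. We then show that such terms cannot change the probability of a convex set in the limit, whatever the dimension. The same argument serves the statistic and the bootstrap.

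The printed theorem needs correction, even when the denominator is identically one. Remark \ref{rm:compare} lists every difference between its hypotheses and ours. The least obvious is that a first-stage rate $O(\log^{-1/2}N)$ must become $o(\log^{-1/2}N)$. Our proof works at the latter rate, and the band can undercover at the former.

Three lines of research bear on this study. The first is series estimation. SH obtain their theorem from the proof of Theorem 3.5 in \citet{sc}, which builds on \citet{bcck}. That route, the closest we know, combines the matrix law of large numbers of \citet{rudelson}, maximal inequalities based on entropy integrals, the coupling of \citet{yurinskii}, a separate theorem on covariance estimation, the bootstrap approximation of \citet{clr}, and anti-concentration. We return to the second-moment bounds used by \citet{newey}, which suffice under the growth condition that SH already impose.

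The second is debiased machine learning. Conditioning on the other folds to bound a first-stage error is the device of \citet{dml}. Simultaneous inference in this literature, as in \citet{sc} and \citet{qm}, proceeds by bounding the first-stage error uniformly and absorbing it by anti-concentration. At the logarithmic rates that SH allow, the error in the estimated standard deviations is too large for this. Lemma \ref{le:stable} is our substitute, and we have not found it in the literature.

The third is Gaussian approximation; see \citet{cmu25,cmu26} for recent forms of Yurinskii's coupling. The two Gaussian tools we need are proved in full, but their ideas are known. Letting the Gaussian summands in Lindeberg's method do the smoothing is classical \citep[see][]{bolthausen}, and \citet{zhai} uses a related idea for couplings. Our anti-concentration bound and the monotonicity behind it are versions of those in \citet{cck14a,cck15}. Bounding the Gaussian boundary measure of a convex set line by line goes back at least to \citet{ball}.

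Section \ref{sec:frame} recalls the estimator and the band. Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their scope. The counterexamples are in Appendix \ref{sec:ex} and the proofs in Appendix \ref{sec:proofs}.

\section{Framework for Estimation and Inference}\label{sec:frame}
\subsection{Setup}
Let $O_1,\ldots,O_N$ be iid copies of $O$, which contains a covariate $V\in\cV$. Two signals $U=U(O,\eta)$ and $T=T(O,\eta)$ depend on a nuisance parameter $\eta$, and $U_0,T_0$ denote their values at the true parameter $\eta_0$. The target is
\[
\theta_0(v)=\frac{\nu_0(v)}{\zeta_0(v)},\qquad \nu_0(v)=E[U_0|V=v],\qquad \zeta_0(v)=E[T_0|V=v]\neq0 .
\]
The error $e:=U_0-\theta_0(V)T_0$ satisfies $E[e|V]=0$. For a vector $p=p(V)$ of $k=k_N$ basis functions, define
\begin{gather*}
Q=E[pp'T_0],\qquad \Sigma=E[pp'e^2],\qquad \Omega=Q^{-1}\Sigma Q^{-1},\qquad \sigma(v)^2=p(v)'\Omega p(v),\\
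\beta_k=Q^{-1}E[pU_0],\qquad r(v)=\theta_0(v)-p(v)'\beta_k .
\end{gather*}
With this choice of $\beta_k$ we have $E[prT_0]=0$.

\subsection{Inference Procedure}
Split the indices, independently of the data, into a fixed number $G\geq2$ of folds $J_1,\ldots,J_G$ of size $n=N/G$. We condition on the split. The estimate $\hat\eta_g$ uses only observations outside $J_g$, and $\hat U_i=U(O_i,\hat\eta_g)$, $\hat T_i=T(O_i,\hat\eta_g)$ for $i\in J_g$. With $E_N$ the sample average, the OSR estimator is $\hat\theta(v)=p(v)'\hat\beta$, where
\[
\hat Q=E_N[pp'\hat T],\qquad \hat\beta=\hat Q^{-1}E_N[p\hat U],\qquad
\hat\Sigma=E_N[pp'(\hat U-\hat T\hat\theta)^2],\qquad \hat\Omega=\hat Q^{-1}\hat\Sigma\hat Q^{-1}.
\]
Put $\hat\sigma(v)^2=p(v)'\hat\Omega p(v)$, and draw $\cN\sim N(0,I_k)$ independently of everything else. The $t$-statistic and its bootstrap version are
\[
\tau_N(v)=\frac{\sqrt N(\hat\theta(v)-\theta_0(v))}{\hat\sigma(v)},\qquad
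\hat\tau_N^b(v)=\frac{p(v)'\hat\Omega^{1/2}\cN}{\hat\sigma(v)} .
\]
Fix $\delta\in(0,1)$, and let $c_N$ be the $(1-\delta)$-quantile of $\sup_v|\hat\tau_N^b(v)|$ given the data. The band is $\hat\theta(v)\pm c_N\hat\sigma(v)/\sqrt N$.

\section{Main Theoretical Results}\label{sec:main}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The relations $a\lesssim b$ and $a\lesssim_P b$ mean $a=O(b)$ and $a=O_P(b)$. Suprema are assumed measurable. Set
\[
\xi_k=\sup_{v\in\cV}\|p(v)\|,\qquad \alpha(v)=\frac{p(v)}{\|p(v)\|},\qquad w=(\log N)^{-1/2}.
\]

\subsection{Regularity Conditions}
\begin{assumption}[Identification]\label{as:id}
The singular values of $E[pp']$, $Q$ and $\Sigma$ lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}[Moments]\label{as:mom}
$\sup_v|\theta_0(v)|\lesssim1$ and $\sup_vE[U_0^4+T_0^4|V=v]\lesssim1$.
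\end{assumption}

\begin{assumption}[Basis]\label{as:basis}
$\cV$ is a bounded subset of a fixed Euclidean space, $\alpha$ is Lipschitz with constant $N^{O(1)}$, and $k^3\xi_k^2\log^2N/N=o(1)$.
\end{assumption}

\begin{assumption}[Approximation Error]\label{as:approx}
$\rho_N:=\sup_v\sqrt N|r(v)|/\|p(v)\|=o(w)$.
\end{assumption}

\begin{assumption}[First Stage]\label{as:first}
With probability tending to one, every $\hat\eta_g$ lies in a nonrandom set $\cS_N$ for which
\begin{align*}
B_N^*&:=\sqrt N\sup_{\eta\in\cS_N}\big\|E[p\{(U-U_0)-\theta_0(T-T_0)\}]\big\|=o(1),\\
\Lambda_N&:=\sup_{\eta\in\cS_N}\big(E\|p(U-U_0)\|^2\vee E\|p(T-T_0)\|^2\big)^{1/2}=o(w).
\end{align*}
\end{assumption}

\begin{remark}[Comparison with the Printed Hypotheses]\label{rm:compare}
Three points in SH need interpretation. The error in $\Omega$ is $e=\varepsilon_U-\theta_0\varepsilon_T$, as in their proof of Lemma 4.1; the displayed plus sign is a misprint. Their undefined $\underline\sigma^2$ is read as $\inf_vE[e^2|V=v]$, following \citet{bcck}. Their condition $\zeta_0\neq0$ is read as $\inf_v|\zeta_0(v)|>0$, as in their proof of Lemma B.2. The hypotheses of their Theorem 4.5 then imply ours after five corrections.
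\begin{enumerate}
\item $\Lambda_N$ is $o(w)$, where their condition (i) gives $O(w)$ (Example \ref{ex:rate}).
\item The bias condition concerns the score $p(U-\theta_0T)$, rather than $pU$ and $pT$ separately (Example \ref{ex:bias}). Their proof already uses it with the factor $\theta_0$.
\item The approximation error is measured from $Q^{-1}E[pU_0]$, the coefficient derived in their Section 2, rather than from the unweighted projection of their Section 4 (Example \ref{ex:proj}).
\item $Q^{-1}$ is bounded. This is the claim of their Lemma B.2, and it holds when $\zeta_0$ has constant sign (Example \ref{ex:sign}).
\item $\cV$ is bounded, as \citet{bcck} assume throughout (Example \ref{ex:unb}).
\end{enumerate}
Each example satisfies the printed hypotheses and the other four corrections, yet violates the conclusion. In the other direction, we drop their Assumption 4.9 on maximal first-stage errors and their condition (ii). From their condition (i) we retain only the bound on $\Lambda_N$, so the bias may vanish arbitrarily slowly. Our growth condition is weaker than their condition (v), which requires $k^4\xi_k^2\log^5N/N=o(1)$.
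\end{remark}

\subsection{Uniform Limit Theory}
Replacing $p$ by $\Omega^{1/2}p$ preserves the assumptions. It leaves $\hat\theta$, $r$, $\sigma$, $\hat\sigma$ and the conditional law of $\hat\tau_N^b$ unchanged. We therefore take $\Omega=I_k$, so that $\sigma(v)=\|p(v)\|$.

Let $W=W_1+\cdots+W_G$, with independent $W_g\sim N(0,I_k/G)$. Call a random function $h$ on $\mathbb R^k$ a \emph{cross-fitted error for $W$} if
\[
h(a)=\sum_{g=1}^G\|H_ga\|,
\]
where each $H_g$ is a random matrix such that $\|H_g\|_F=o_P(1)$ and $W_g$ is independent of $(H_g,W-W_g)$. The first lemma shows that errors of this form are all that separate the two statistics from a Gaussian process.

\begin{lemma}[Gaussian Representation]\label{le:rep}
Under Assumptions \ref{as:id}--\ref{as:first}, an extension of the probability space carries $W$ as above and a function $h$, which is a cross-fitted error for both $W$ and $\cN$, such that uniformly in $v$,
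\[
|\tau_N(v)-\alpha(v)'W|\vee|\hat\tau_N^b(v)-\alpha(v)'\cN|\leq h(\alpha(v))+o_P(w).
\]
\end{lemma}

The second lemma shows that these errors are harmless, however slowly they vanish. For a nonempty set $\cA$ of unit vectors and a function $t:\cA\to(-\infty,\infty]$, define the convex set
\[
K(t)=\{x\in\mathbb R^k:a'x\leq t(a)\text{ for all }a\in\cA\}.
\]

\begin{lemma}[Stability of Convex Sets]\label{le:stable}
Let $h$ be a cross-fitted error for $W$. For any nonrandom $k$, $\cA$ and $c\in\mathbb R$, all allowed to depend on $N$,
\[
P\big(W\in K(c+h)\setminus K(c-h)\big)=o(1).
\]
\end{lemma}

Together they give the corrected form of Theorem 4.5 of SH, with all of its conclusions.

\begin{theorem}[Coverage and Width of the Uniform Band]\label{th:main}
Under Assumptions \ref{as:id}--\ref{as:first},
\[
P\Big(\sup_{v\in\cV}|\tau_N(v)|\leq c_N\Big)=1-\delta+o(1).
\]
Equivalently, the band contains $\theta_0(v)$ for all $v\in\cV$ with probability $1-\delta+o(1)$. Its width satisfies, uniformly in $v$,
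\[
\frac{2c_N\hat\sigma(v)}{\sqrt N}\lesssim_P\sigma(v)\sqrt{\frac{\log N}{N}}\lesssim\sqrt{\frac{\xi_k^2\log N}{N}} .
\]
\end{theorem}

\begin{remark}[Faster First Stages]
If $B_N^*=o(w)$ and $\Lambda_N=o(w^2)$, as happens when both decay polynomially, the proof of Lemma \ref{le:rep} gives $\|H_g\|_F=o_P(w)$. Lemma \ref{le:stable} can then be skipped. It is needed only to reach the logarithmic rates of the original statement.
\end{remark}

\section{Discussions}\label{sec:disc}
The proof bypasses the intermediate Theorems 4.1--4.4 of SH. These have their own hypotheses, and we do not reprove them in that form. Under our assumptions the proof does give $\tau_N(v_N)\to N(0,1)$ in distribution along every sequence $v_N$, and $\|\hat\Omega-\Omega\|_F=o_P(w)$.

The corrections cost little in the applications of SH. Given the covariates, the error of a doubly robust signal has mean $(\mu-\mu_0)(\pi-\pi_0)/\pi$, where $\mu$ is the outcome regression and $\pi$ the propensity score. The usual product-rate bounds on this term survive multiplication by the bounded function $\theta_0$. The only extra rate requirement is a factor $\sqrt{\log N}$ in the condition that controls $\Lambda_N$.

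We do not claim that the growth condition on $k$ is optimal. For least squares without a first stage, \citet{bcck} also develop an approach that couples only the supremum \citep{cck14b} and can accommodate larger $k$. Our argument couples the whole coefficient vector, which is what allows the remainders to be bounded by simple moments.

\appendix
\section{Counterexamples to the Printed Statement}\label{sec:ex}
These examples justify Remark \ref{rm:compare} and play no part in the proof of Theorem \ref{th:main}. Throughout, $\varepsilon$ is a random sign independent of $V$. Either $k=1$, or $k\asymp N^{1/20}$ with $\xi_k\lesssim k$ and $\alpha$ having Lipschitz constant $O(k^4)$. The growth conditions of SH therefore hold with moment order four. Signals do not depend on $\eta$ unless stated, and we do not normalize $\Omega$.

\begin{example}[Undercoverage When $\Lambda_N\asymp w$]\label{ex:rate}
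Let $P(V=1/j)=\pi_j\propto j^{-2}$ for $j\geq1$, and take $G=2$, $T=1$, $\eta_0=0$ and $U=\varepsilon(1+\eta1_{V=1})$. Then $\theta_0=r=0$, and the signal is conditionally unbiased for every $\eta$. Let $\iota_1,\ldots,\iota_k$ be the coordinate vectors, and set $p(1/j)=\iota_j/\sqrt{\pi_j}$ for $j\leq k$. At the next $O(k^2)$ points let $p$ run through
\[
N^{-1}(\iota_l\pm\iota_i\pm\iota_j),\qquad l\in\{1,2\},\quad 3\leq i<j\leq k,
\]
and at all remaining points let $p=N^{-1}\iota_1$.

For $s\geq0$, let $z(s)>0$ be the $(1-\delta)$-quantile of $(|\cN_1|-s)\vee|\cN_2|$. Put $\ell=\sqrt{2\log k}$ and $Y_g=N^{-1/2}\sum_{i\in J_g}p_1(V_i)\varepsilon_i$. For a constant $L>0$, define
\[
\hat\eta_g=(3L/\ell)\,1\{Y_{3-g}\leq z(0)\},\qquad \hat s=\ell(\hat\eta_1+\hat\eta_2)/3\in\{0,L,2L\}.
\]
With $\cS_N=[0,3L/\ell]$, both $\Lambda_N$ and the maximal first-stage error are of order $w$.

The moment bounds and coupling of Appendix \ref{sec:proofs} give $\sqrt N\hat\beta=Z+o_P(1)$ with $Z\sim N(0,I_k)$, and $\hat\Omega=I_k+(\hat\eta_1+\hat\eta_2)\iota_1\iota_1'+O_P(\ell^{-2})$. The two largest of $|Z_3|,\ldots,|Z_k|$ equal $\ell+o_P(1)$. Hence the supremum is attained at a vector with three nonzero entries with probability tending to one, and
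\[
\sqrt3\sup_v|\tau_N(v)|=2\ell+\big\{(|Z_1|-\hat s)\vee|Z_2|\big\}+o_P(1).
\]
The same expansion holds for the bootstrap with $\cN$ in place of $Z$, so $\sqrt3c_N=2\ell+z(\hat s)+o_P(1)$.

The probability of $\{Y_1\wedge Y_2>z(0)\}$ tends to some $\kappa>0$ that does not depend on $L$. On this event $\hat s=0$ and $Z_1>2z(0)-o_P(1)$, so coverage fails in the limit. Off it, coverage requires $|Z_2|\leq z(L)+o_P(1)$. Since $Z_2$ is asymptotically independent of $(Y_1,Y_2)$, the upper limit of the coverage is at most $(1-\kappa)P(|Z_2|\leq z(L))$. This tends to $(1-\kappa)(1-\delta)$ as $L\to\infty$, so it is below $1-\delta$ for a large fixed $L$.
\end{example}

\begin{example}[Separate Bias Conditions]\label{ex:bias}
Let $V$ be uniform on $\{1,2\}$, $p(v)=v$, $U=V+\varepsilon$ and $T=1+\eta^2\psi(V)$, where $\psi(1)=2$, $\psi(2)=-1$ and $\eta_0=0$. Take $\hat\eta_g^2=N^{-1/4}$. Both signals are orthogonal, and both biases considered by SH vanish because $E[V\psi]=0$. But $E[V^2\psi]=-1$, so $\hat\beta=1+\frac25N^{-1/4}+O_P(N^{-1/2})$, whereas $\theta_0(v)=v$. The band has width $O_P(N^{-1/2})$, and its coverage tends to zero.
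\end{example}

\begin{example}[Unweighted Projection]\label{ex:proj}
With probability $1/3$ each, let $V$ be zero, uniform on $[1,2]$, or uniform on $[3,4]$, and let $\psi$ equal $0,1,-1$ on these pieces. Take $T=2+\psi(V)$ and $U=T+\varepsilon$, so $\theta_0=1$. Let $k$ be odd, $t=k^{1/4}/\sqrt N$ and $p_1=1+t\psi$. The other basis functions vanish at zero and equal $\cos2\pi jv$ and $\sin2\pi jv$, $1\leq j\leq(k-1)/2$, elsewhere.

The unweighted projection of $\theta_0$ is $p_1/(1+2t^2/3)$. Its error is $O(t^2)$ at zero and $O(t)$ on the intervals, where $\|p\|\asymp\sqrt k$, so condition (iv) of SH holds. However, $\hat\theta(0)$ is within $O_P(N^{-1/2})$ of the first coordinate of $Q^{-1}E[pU_0]$, which is
\[
\frac{2+2t/3}{2+4t/3+4t^2/3}=1-\frac t3+O(t^2).
\]
The width at zero is $O_P(\sqrt{\log N/N})=o_P(t)$, so coverage tends to zero.
\end{example}

\begin{example}[A Denominator That Changes Sign]\label{ex:sign}
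Let $V$ be a random sign, $p=1$, $T=V$ and $U=\varepsilon$. Then $|\zeta_0|=1$ but $Q=0$. For independent standard normal $Z_1,Z_2$, the statistic $|\tau_N|$ converges in distribution to $|Z_1|/\sqrt{1+Z_1^2/Z_2^2}$, while $c_N$ is the $(1-\delta)$-quantile of $|Z_1|$. The limiting coverage exceeds $1-\delta$.
\end{example}

\begin{example}[Unbounded Covariates]\label{ex:unb}
Let $V$ be uniform on $[0,1]$ with probability $1/2$, and equal to the integer $j\geq2$ with probability $2^{-j}$. Take $T=1$ and $U=\varepsilon$. Let $p$ be the Fourier basis on $[0,1]$, and let $p(2),p(3),\ldots$ be dense in the unit sphere. Then $\sup_v|\hat\tau_N^b(v)|=\|\cN\|$ whenever $\hat\Omega$ is invertible. The width at zero is therefore of order $k/\sqrt N$, which exceeds the claimed order $\sqrt{k\log N/N}$.
\end{example}

\section{Proofs}\label{sec:proofs}
Beyond textbook probability, we use only the theorem of \citet{prekopa}: if a nonnegative function of $(x,u)$ is log-concave, then its integral over $x$ is log-concave in $u$.

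\subsection{Auxiliary Results}
For random vectors $x,y$ under any probability measure, and for iid random vectors or matrices $X_i$,
\begin{gather}
\|E[xy']\|_F^2\leq\|E[xx']\|\,E\|y\|^2,\label{eq:cs}\\
E\Big\|\frac1n\sum_{i=1}^n(X_i-EX_i)\Big\|_F^q\leq2^qn^{1-q}E\|X_1\|_F^q\qquad(1\leq q\leq2).\label{eq:lln}
\end{gather}
The first is the Cauchy--Schwarz inequality applied to each column. For the second, replace $EX_i$ by an independent copy $\tilde X_i$ using Jensen's inequality, and attach random signs to the differences. The $q$-th moment of the sum over the signs is at most $(\sum_i\|X_i-\tilde X_i\|_F^2)^{q/2}\leq\sum_i\|X_i-\tilde X_i\|_F^q$.

\begin{lemma}[Coupling]\label{le:couple}
Let $X_1,\ldots,X_n$ be iid in $\mathbb R^k$ with mean zero, covariance $I_k$ and $\mu=E\|X_1\|^3<\infty$. For each integer $1\leq m\leq n$ there is $Z\sim N(0,nI_k)$, built from the $X_i$ and independent auxiliary randomness, such that for a universal $C$ and all $t>0$,
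\[
P\Big(\Big\|\sum_{i=1}^nX_i-Z\Big\|>t\Big)\leq\frac{C\mu}{\sqrt m}+\frac{2mk}{t^2}.
\]
\end{lemma}
\begin{proof}
Take independent $Y_i\sim N(0,I_k)$, and put $S_j=\sum_{i\leq j}X_i+\sum_{i>j}Y_i$. Fix a Borel set $B$. Differentiating the Gaussian density shows that the third derivative of $x\mapsto P(x+\sum_{i>j}Y_i\in B)$ in any unit direction is $O((n-j)^{-3/2})$. The vectors $X_j$ and $Y_j$ share their first two moments, and $E\|Y_j\|^3\lesssim k^{3/2}\leq\mu$. Taylor expansion at $x=\sum_{i<j}X_i$ thus gives
\[
|P(S_j\in B)-P(S_{j-1}\in B)|\lesssim\mu(n-j)^{-3/2}.
\]
Summing over $j\leq n-m$ bounds the total variation distance between $S_{n-m}$ and $S_0$ by $C\mu/\sqrt m$. A maximal coupling gives $Z$ with $P(Z\neq S_{n-m})\leq C\mu/\sqrt m$. Finally, $E\|S_n-S_{n-m}\|^2=2mk$.
\end{proof}

\begin{lemma}[Gaussian Maximum]\label{le:max}
Let $W\sim N(0,I_k)$, $\cA=\{\pm\alpha(v):v\in\cV\}$ and $f(x)=\sup_{a\in\cA}a'x$.

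\noindent(a) Under Assumption \ref{as:basis}, $P(f(W)\leq C_0/w)\to1$ for some constant $C_0$.

\noindent(b) $P(c<f(W)\leq c+t)\leq t(1+|c|+t)$ for all $c\in\mathbb R$ and $t>0$.
\end{lemma}
\begin{proof}
(a) The set $\cA$ has a $k^{-1/2}$-net of $N^{O(1)}$ points, and $f(W)$ exceeds the maximum over the net by at most $\|W\|/\sqrt k=O_P(1)$. Apply a union bound to the net.

(b) By monotone approximation it suffices to treat a finite set of unit vectors. The maximizer is then almost surely unique. If $a$ is the maximizer at $x$, it remains so at $x+sa$ for $s>0$. Hence, given the maximizer $a$ and the component of $W$ orthogonal to $a$, the maximum is a standard normal variable conditioned to exceed some level, possibly $-\infty$. Its density at $u$ is at most $\phi(u)/(1-\Phi(u))\leq1+|u|$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:main}}
\begin{proof}[Proof of Lemma \ref{le:rep}]
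Replace $\hat\eta_g$ by $\eta_0$ whenever it falls outside $\cS_N$; with probability tending to one this changes nothing. Vector and matrix remainders are measured in the Euclidean and Frobenius norms. We apply (\ref{eq:lln}) within each fold, conditionally on the others, with $q=2$ unless stated. Put $u=k\xi_k/\sqrt N=o(w^2)$.

\smallskip\noindent\textbf{Conditional means.}
Write $U-Tp'\beta_k=e+\Delta$, where $\Delta=(U-U_0)-\theta_0(T-T_0)+rT$. Uniformly in $\eta$,
\[
E\|pT\|^2\lesssim k,\qquad E\|p\Delta\|^2\lesssim\Lambda_N^2+u^2=o(w^2),\qquad \sqrt N\|E[p\Delta]\|\lesssim B_N^*+\rho_N\Lambda_N=o(1).
\]
The second bound uses $|r|\leq\rho_N\xi_k/\sqrt N$. The third uses $E[prT_0]=0$ and (\ref{eq:cs}) with $x=p$, $y=r(T-T_0)$. Let $E_g$ be $1/G$ times the expectation over a new observation with $\eta=\hat\eta_g$ held fixed, and define
\[
A_g=E_g[pp'(T-T_0)],\qquad \Gamma_g=2E_g[pp'e\Delta],\qquad b_g=\sqrt NE_g[p\Delta].
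\]
These do not depend on fold $g$. By (\ref{eq:cs}) and $|p'x|\leq\|p\|f(x)$,
\begin{equation}\label{eq:small}
\|A_g\|_F+\|\Gamma_g\|_F=o(w),\qquad \|b_g\|=o(1),\qquad \|A_gx\|\lesssim\Lambda_Nf(x)\quad\text{for all }x.
\end{equation}

\smallskip\noindent\textbf{The estimator.}
The vectors $X_i=Q^{-1}p_ie_i$ have covariance $I_k$ and $E\|X_i\|^3\lesssim k\xi_k$. Apply Lemma \ref{le:couple} separately in each fold with $m=\lceil k^2\xi_k^2\log N\rceil$, for which $mk/N=o(w^2)$. This gives independent $W_g\sim N(0,I_k/G)$ with $N^{-1/2}\sum_{i\in J_g}X_i=W_g+o_P(w)$. Let $\hat x=\sqrt N(\hat\beta-\beta_k)$. By (\ref{eq:lln}),
\[
\hat Q=Q+\sum_gA_g+O_P(u/\sqrt k),\qquad
\hat Q\hat x=\sqrt NE_N[p(e+\Delta)]=QW+\sum_gb_g+o_P(w).
\]
In particular, $\hat Q$ is invertible with probability tending to one, and $\hat Q^{-1}=Q^{-1}+o_P(w)$. We have $\|W\|=O_P(\sqrt k)$, and $A_gW_g=o_P(w)$ because its conditional second moment is $\|A_g\|_F^2/G$. Therefore
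\[
\hat Q(\hat x-W)=Q\sum_gy_g+o_P(w),\qquad y_g:=Q^{-1}\{b_g-A_g(W-W_g)\}.
\]
Lemma \ref{le:max}(a) gives $f(W-W_g)=O_P(1/w)$, so $y_g=o_P(1)$ by (\ref{eq:small}). It follows that
\begin{equation}\label{eq:x}
\hat x=W+\sum_gy_g+o_P(w).
\end{equation}

\smallskip\noindent\textbf{The covariance matrix.}
The fitted residual is $e+\Delta+d$, where $d=-\hat Tp'\hat x/\sqrt N$. Since $\|\hat x\|=O_P(\sqrt k)$, we have $E_N\|pd\|^2=O_P(u^2)$. Also $E\|pe\|^4\lesssim k\xi_k^2$. The matrix $\hat\Sigma$ is the sum of four terms:
\begin{align*}
E_N[pp'e^2]&=\Sigma+O_P(u)&&\text{by (\ref{eq:lln})},\\
2E_N[pp'e\Delta]&=\textstyle\sum_g\Gamma_g+o_P(u^{1/2}w)&&\text{by (\ref{eq:lln}) with $q=4/3$ and H\"older's inequality},\\
2E_N[pp'ed]&=O_P(u)&&\text{by (\ref{eq:cs}) under $E_N$},\\
E_N[pp'(\Delta+d)^2]&=o_P(w^2)&&\text{by the triangle inequality}.
\end{align*}
Every remainder here is $o_P(w^2)$. So is the remainder in $\hat Q^{-1}=Q^{-1}-\sum_gQ^{-1}A_gQ^{-1}+o_P(w^2)$. Multiplying out and using $Q^{-1}\Sigma Q^{-1}=I_k$ gives
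\begin{equation}\label{eq:om}
\hat\Omega=I_k+\sum_gD_g+o_P(w^2),\qquad D_g:=Q^{-1}\Gamma_gQ^{-1}-Q^{-1}A_g-A_gQ^{-1},\qquad \|D_g\|_F=o(w).
\end{equation}

\smallskip\noindent\textbf{Studentization.}
Both statistics are fractions with denominator $(\alpha'\hat\Omega\alpha)^{1/2}$. Their numerators are, uniformly in $v$,
\[
\alpha'\hat x-\frac{\sqrt Nr}{\|p\|}=\alpha'W+\sum_g\alpha'y_g+o_P(w),\qquad
\alpha'\hat\Omega^{1/2}\cN=\alpha'\cN+o_P(w).
\]
The first follows from (\ref{eq:x}), and the second from $\|\hat\Omega^{1/2}-I_k\|_F\leq\|\hat\Omega-I_k\|_F=o_P(w)$. With probability tending to one, both are bounded in absolute value by $2C_0/w$. Since $|z^{-1/2}-1|\leq|z-1|$ for $z\geq1/2$, (\ref{eq:om}) shows that the division changes each by at most $(2C_0/w)\sum_g\|D_g\alpha\|+o_P(w)$. The claimed inequality follows with
\[
H_g=2\begin{pmatrix}y_g'\\ 2C_0w^{-1}D_g\end{pmatrix},\qquad \|H_g\|_F=o_P(1).
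\]
The pair $(H_g,W-W_g)$ depends only on the other folds and their auxiliary randomness, so it is independent of $W_g$. Finally, we may generate $\cN$ as a sum of $G$ independent $N(0,I_k/G)$ vectors that are independent of everything else. Thus $h$ is a cross-fitted error for $\cN$ too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:stable}]
\textbf{Moving the boundary inward.}
We claim that, for every nonrandom function $t$ and every $L>0$,
\begin{equation}\label{eq:in}
P\big(W\in K(t)\setminus K(t-Lh)\big)\leq\sum_gE\big[1\wedge2LG^{3/2}\|H_g\|_F\big].
\end{equation}
Fix a vector $b$. Subtracting $|a'b|$ from $t(a)$ leaves exactly the points $x$ with $x\pm b\in K(t)$. A line parallel to $b$ meets $K(t)$ in an interval, and so loses length at most $2\|b\|$. Under any normal law with covariance $I_k/G$, the probability lost is at most $\sqrt G\|b\|$.

Now fix a matrix $H$, and let $y$ be a vector of independent random signs. H\"older's inequality and $E(y'Ha)^4\leq3\|Ha\|^4$ give $\|Ha\|\leq2E|a'H'y|$. The right side is a finite sum $\sum_j|a'b_j|$ with $\sum_j\|b_j\|=2E\|H'y\|\leq2\|H\|_F$. Subtracting its terms one at a time shows that subtracting $\|Ha\|$ loses probability at most $2\sqrt G\|H\|_F$. Apply this with $H=LGH_g$, conditionally on $(H_g,W-W_g)$. Since $Lh(a)\leq\max_g\|LGH_ga\|$, a union bound proves (\ref{eq:in}). Its right side is $o(1)$ for fixed $L$, which disposes of $K(c)\setminus K(c-h)$.

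\smallskip\noindent\textbf{Moving the boundary outward.}
We reduce this case to the previous one by weighting the constraints so that the largest violation is of order one. Passing to a suitable finite subset of $\cA$ enlarges $K(c+h)$ and adds at most $1/N$ to the probability of $K(c)$. We may therefore assume that $\cA$ is finite. For $\lambda\in[0,\infty)^{\cA}$, put
\[
F=\max_{a\in\cA}\lambda_a(a'W-c)_+,\qquad J(\lambda)=E\big[(\log F-F)1_{W\notin K(c)}\big].
\]
The function $J$ is upper semicontinuous by Fatou's lemma and finite at $\lambda\equiv1$. It tends to $-\infty$ as $\|\lambda\|\to\infty$, since $\log F-F\leq-F/2$. Fix a maximizer $\lambda$. Then $F>0$ almost surely on $\{W\notin K(c)\}$.

Up to null sets, the complement of $K(c)$ is partitioned into the convex cells $\cC_a$ on which $\lambda_a(a'x-c)$ is positive and largest. Consider a cell of positive probability. Differentiating $J$ with respect to $\log\lambda_a$, by dominated convergence, gives $E[F|W\in\cC_a]=1$. By Pr\'ekopa's theorem, $R(u)=P(F>u|W\in\cC_a)$ is log-concave, and $R(0)=1$. Hence $R(u)\leq R(s)^{u/s}\leq\exp\{-(1-R(s))u/s\}$ for $u\geq s>0$, and
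\[
1=\int_0^\infty R(u)\,du\leq s+\frac{s}{1-R(s)} .
\]
Thus $1-R(s)\leq2s$ for $s\leq1/2$. Adding Markov's inequality and summing over the cells gives, for $M\geq2$,
\begin{equation}\label{eq:scale}
P\big(W\notin K(c),\ F\notin(1/M,M]\big)\leq3/M .
\end{equation}

Set $t(a)=c+M/\lambda_a$, with $t(a)=\infty$ if $\lambda_a=0$. Suppose that $W\in K(c+h)$ and $1/M<F\leq M$. Then $W\in K(t)$. For the $a$ attaining $F$ we have $h(a)\geq a'W-c>1/(M\lambda_a)$, so $t(a)-M^2h(a)<c<a'W$. Hence $W\in K(t)\setminus K(t-M^2h)$. By (\ref{eq:in}) and (\ref{eq:scale}),
\[
P\big(W\in K(c+h)\setminus K(c)\big)\leq3/M+o(1).
\]
Since $M$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\cA$ and $f$ as in Lemma \ref{le:max}. By that lemma, for each fixed $s\in(0,1)$ there is $z_s\lesssim1/w$ with $P(f(W)\leq z_s)=s$. Choose a nonrandom $t_N=o(w)$ that bounds the remainder in Lemma \ref{le:rep} with probability tending to one. When it does, each of the events $\{\sup_v|\tau_N(v)|\leq z_s\}$ and $\{f(W)\leq z_s\}$ lies between
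\[
\{W\in K(z_s-t_N-h)\}\quad\text{and}\quad\{W\in K(z_s+t_N+h)\}.
\]
By Lemma \ref{le:stable} at $c=z_s\pm t_N$ and Lemma \ref{le:max}(b), the difference of these two events has probability at most $2t_N(1+z_s+t_N)+o(1)=o(1)$. The same argument applies to $\hat\tau_N^b$ and $\cN$. Because $\cN$ is independent of the data, we obtain
\[
P\Big(\sup_v|\tau_N(v)|\leq z_s\Big)\to s,\qquad
P\Big(\sup_v|\hat\tau_N^b(v)|\leq z_s\,\Big|\,O_1,\ldots,O_N\Big)\to_Ps .
\]
For each small $\epsilon>0$, the second limit gives $z_{1-\delta-\epsilon}\leq c_N\leq z_{1-\delta+\epsilon}$ with probability tending to one. The first then places the coverage within $\epsilon+o(1)$ of $1-\delta$. Finally, $c_N\lesssim_P\sqrt{\log N}$, and $\sup_v|\hat\sigma(v)/\sigma(v)-1|=o_P(1)$ by (\ref{eq:om}). These give the bound on the width.
\end{proof}

\end{document}
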